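\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\ua{\uparrow}
\def\bR{{\mathbb R}}
\def\bN{{\mathbb N}}
\def\bP{{\mathbb P}}
\def\bE{{\mathbb E}}

\begin{document}

\title{A short proof of the Gladyshev theorem for trifractional and higher-order fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han proved that the weighted dyadic quadratic variation of trifractional Brownian motion with parameters $H,K\in(0,1)$ has critical exponent $\min(2HK,1)$. We give a short proof that uses one first-moment bound and the values of the process at the first and last positive points of the grid. It needs no variance estimate for the quadratic variation and no regularity of sample paths. The same proof gives the critical exponent $1$ for fractional Brownian motion of every order $m\ge2$. For both processes we also decide, by elementary arguments, whether the weighted sums converge at the critical exponent.
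\end{abstract}

\section{Introduction}

The theorems of Baxter \cite{baxter} and Gladyshev \cite{gladyshev} give conditions under which the suitably weighted dyadic quadratic variation of a Gaussian process has a deterministic almost sure limit. Norvai\v{s}a \cite{norvaisa} and Viitasaari \cite{viitasaari} later obtained more general criteria. In 2021, Han \cite{han} treated two self-similar processes that behave differently. The purpose of this note is to prove Han's results by a simpler method.

The first process appears in Lei and Nualart \cite{lei} and was named by Ma \cite{ma}. Given $H,K\in(0,1)$, \emph{trifractional Brownian motion} $Z_{H,K}$ is the centered Gaussian process on $[0,\infty)$ whose covariance is
\begin{equation}\label{eq_C}
 C_{H,K}(s,t)=s^{2HK}+t^{2HK}-(s^{2H}+t^{2H})^K .
\end{equation}

The second is due to Perrin et al.\ \cite{perrin}. Given $m\in\bN$ and $H\in(m-1,m)$, \emph{$m$-th order fractional Brownian motion} $B_{H,m}$ is the centered Gaussian process on $[0,\infty)$ whose covariance is
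\begin{equation}\label{eq_G}
 G_{H,m}(s,t)=(-1)^m\frac{c_H}{2}\bigg(|t-s|^{2H}-\sum_{j=0}^{m-1}(-1)^j\binom{2H}{j}\big(t^js^{2H-j}+s^jt^{2H-j}\big)\bigg),
\end{equation}
where $c_H=(\Gamma(2H+1)|\sin(\pi H)|)^{-1}$ and $0^0=1$. Order $m=1$ is ordinary fractional Brownian motion, which Gladyshev's theorem covers, so we consider only $m\ge2$.

Throughout, $T\in(0,\infty)$ is arbitrary but fixed. For a process $X$ and $n\ge0$, put
\begin{equation}\label{eq_V}
 V_n(X):=\sum_{k=1}^{2^n}\bigg(X\Big(\frac{kT}{2^n}\Big)-X\Big(\frac{(k-1)T}{2^n}\Big)\bigg)^2 .
\end{equation}
The question is how the \emph{weighted quadratic variation} $2^{\alpha n}V_n(X)$ behaves as $n\ua\infty$, for each $\alpha\in\bR$.

\section{Statement of main results}

Following \cite{han}, we call $\gamma\in\bR$ the \emph{critical exponent} of $X$ if, almost surely,
\begin{equation}\label{eq_crit}
 \lim_{n\ua\infty}2^{\alpha n}V_n(X)=
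 \begin{cases}0&\text{for }\alpha<\gamma,\\ \infty&\text{for }\alpha>\gamma.\end{cases}
\end{equation}
By monotonicity in $\alpha$, it does not matter whether the exceptional null set is allowed to depend on $\alpha$.

The only earlier proof of \eqref{eq_crit} that we know for these processes is Han's. (All comparisons with \cite{han} refer to its arXiv version of May 2021.) For $Z_{H,K}$ and $\alpha<\gamma$, that proof bounds the covariances of pairs of increments and applies Isserlis' formula. It then estimates the mean and the variance of $V_n$ in each of the cases $HK<1/2$, $HK=1/2$ and $HK>1/2$. For $\alpha>1$, it takes the smoothness of the paths from the Lei--Nualart stochastic integral representation, expands the paths to second order, and passes to the limit in a Riemann sum. The process $B_{H,m}$ needs a separate asymptotic expansion and a separate result on differentiability, and divergence is obtained for $m\ge3$.

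We replace these steps with two observations. First, $V_n$ is nonnegative, so summability of $2^{\alpha n}\bE[V_n]$ already gives almost sure convergence to zero. The required bound on $\bE[V_n]$ follows by scaling from the fact that a nonnegative $C^2$ function vanishes at least to second order at an interior zero. Second, divergence for $\alpha>1$ does not depend on smoothness, because the Cauchy--Schwarz inequality gives $2^nV_n(X)\ge (X(T)-X(0))^2$ for every function $X$. Both processes and all values of their parameters can then be treated together.

Some of our ingredients are borrowed. The use of the first increment and the Borel--Cantelli lemma for $\alpha>2HK$ is Han's, and we keep it. First-moment bounds of the same order as ours appear in \cite{han}, with different derivations. Reducing a self-similar covariance to a function of one variable and expanding it at $1$ is a standard device; see Harnett and Nualart \cite[Lemma 3.1]{harnett}. Apart from the existence of the two processes, no result of the cited papers is used in our proofs.

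The statements below are numbered as their counterparts in \cite{han}. Theorems \ref{thm_tri} and \ref{thm_fbm} give the critical exponents. Proposition \ref{prop_Lp} prepares for the case $\alpha=\gamma$, which is the subject of Theorems \ref{thm_tri_crit} and \ref{thm_fbm_crit}, and Corollary \ref{cor_est} concerns estimation. The four theorems are proved in Section \ref{sec_proofs}. The main theorem comes first.

\begin{theorem}\label{thm_tri}
Let $H,K\in(0,1)$. Then $Z_{H,K}$ satisfies \eqref{eq_crit} almost surely, with
\begin{enumerate}
 \item[(a)] $\gamma=2HK$ if $HK<1/2$;
 \item[(b)] $\gamma=1$ if $HK\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_fbm}
Let $m\ge2$ and $H\in(m-1,m)$. Then $B_{H,m}$ satisfies \eqref{eq_crit} almost surely, with $\gamma=1$.
\end{theorem}

For $\alpha=1$, Han applies the inequality $(a+b)^2\le2a^2+2b^2$ to a double array of covariances and then appeals to a criterion from \cite{viitasaari}. We apply the same inequality to the increments themselves, which shows that $2^nV_n$ is monotone. This monotonicity is classical. It underlies Riesz's description of functions with a square integrable derivative \cite{riesz}, and it is visible in Gantert's Faber--Schauder formula for $V_n$; see \cite{gantert} and \cite[Proposition 3.1]{hanschied}.

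\begin{proposition}\label{prop_Lp}
Let $X$ be a centered Gaussian process with $\sup_n2^n\bE[V_n(X)]<\infty$. Then $2^nV_n(X)$ converges almost surely and in $L^p$ for every $p\in[1,\infty)$. The limit is non-constant, provided that $\bE[V_n(X)]>0$ for some $n$.
\end{proposition}

The proviso excludes only the case in which every $V_n(X)$ vanishes almost surely, where the limit is $0$.

\begin{proof}[Proof of Proposition \ref{prop_Lp}]
Write $V_n=V_n(X)$. Each increment at level $n$ is the sum of two increments at level $n+1$, so $(a+b)^2\le2a^2+2b^2$ gives
\begin{equation}\label{eq_mono}
 2^nV_n\le2^{n+1}V_{n+1}.
\end{equation}
This holds for any process. Let $S:=\lim_n2^nV_n\in[0,\infty]$. Every centered normal variable $\xi$ satisfies $\|\xi^2\|_p=\kappa_p\bE[\xi^2]$, where $\kappa_p<\infty$ depends only on $p$. Hence $\|2^nV_n\|_p\le\kappa_p2^n\bE[V_n]$ by Minkowski's inequality. Monotone convergence gives $S\in L^p$, and dominated convergence gives $2^nV_n\to S$ in $L^p$. If an increment $\xi$ at some level $n$ has positive variance, then $S\ge2^n\xi^2$ is not essentially bounded. Since $S$ is finite almost surely, it is not constant.
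\end{proof}

The next two theorems describe what happens at the critical exponent.

\begin{theorem}\label{thm_tri_crit}
Let $H,K\in(0,1)$.
\begin{enumerate}
 \item[(a)] If $HK<1/2$, then no subsequence of $2^{2HKn}V_n(Z_{H,K})$ converges in probability.
 \item[(b)] If $HK>1/2$, then $2^nV_n(Z_{H,K})$ has a non-constant limit, almost surely and in $L^p$ for every $p\in[1,\infty)$.
 \item[(c)] If $HK=1/2$, then $2^nV_n(Z_{H,K})\ua\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_fbm_crit}
Let $m\ge2$ and $H\in(m-1,m)$. Then $2^nV_n(B_{H,m})$ has a non-constant limit, almost surely and in $L^p$ for every $p\in[1,\infty)$.
\end{theorem}

These four theorems contain those of \cite{han} and add a little to them. The additions are the divergence for $m=2$ in Theorem \ref{thm_fbm}, the assertion about subsequences in Theorem \ref{thm_tri_crit}(a), the boundary case in Theorem \ref{thm_tri_crit}(c), and the almost sure convergence in Theorems \ref{thm_tri_crit}(b) and \ref{thm_fbm_crit}. We also recover Han's estimator of the self-similarity index, without having to assume that its limit exists.

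\begin{corollary}\label{cor_est}
Let $H,K\in(0,1)$. Almost surely,
\[
 \lim_{n\ua\infty}\frac{-\log_2V_n(Z_{H,K})}{2n}=\min\Big(HK,\frac12\Big).
\]
In particular, the limit equals $HK$ when $HK\le1/2$.
\end{corollary}

\begin{proof}
Let $\gamma=\min(2HK,1)$ and $\varepsilon>0$. By Theorem \ref{thm_tri}, almost surely $2^{-(\gamma+\varepsilon)n}\le V_n(Z_{H,K})\le2^{-(\gamma-\varepsilon)n}$ for all large $n$. Take logarithms and let $\varepsilon$ tend to $0$ along a sequence.
\end{proof}

\section{Proofs}\label{sec_proofs}

In this section, either $X=Z_{H,K}$ and $\beta=HK$, or $X=B_{H,m}$ with $m\ge2$ and $\beta=H>1$. We write $V_n=V_n(X)$ and denote the covariance of $X$ by $R$. By \eqref{eq_C} and \eqref{eq_G}, we have $X(0)=0$ almost surely and
\begin{equation}\label{eq_scale}
 R(\lambda s,\lambda t)=\lambda^{2\beta}R(s,t)\qquad\text{for }\lambda>0.
\end{equation}
Replacing $X$ with $T^{-\beta}X(T\,\cdot)$, which has the same law, we may take $T=1$. The following lemma is all that the proof of the main theorem needs from the explicit formulas, beyond scaling.

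\begin{lemma}\label{lem}
We have $\sigma^2:=\bE[X(1)^2]>0$, and there is a constant $L<\infty$ such that, for all $n\ge0$,
\begin{equation}\label{eq_mean}
 \bE[V_n]\le L\sum_{k=1}^{2^n}\Big(\frac{k}{2^n}\Big)^{2\beta}\frac1{k^2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
For $Z_{H,K}$ we have $\sigma^2=2-2^K>0$. For $B_{H,m}$, Pascal's rule makes the sum in \eqref{eq_G} telescope at $s=t=1$. This gives $\sigma^2=c_H\binom{2H-1}{m-1}$, which is positive because $2H>m-1$.

For $u\ge0$, let
\[
 f(u):=\bE\big[(X(1)-X(u))^2\big]=\sigma^2(1+u^{2\beta})-2R(u,1).
\]
By \eqref{eq_C} and \eqref{eq_G}, $f$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$; the term $|1-u|^{2H}$ coming from \eqref{eq_G} is $C^2$ because $2H>2$ there. Since $f\ge0$ and $f(1)=0$, we have $f'(1)=0$. So $f(u)/(1-u)^2$ tends to $f''(1)/2$ as $u\to1$, and is therefore bounded on $[0,1)$ by some $L$. By \eqref{eq_scale}, the $k$-th term of $V_n$ has mean $(k/2^n)^{2\beta}f(1-1/k)$, and $f(1-1/k)\le L/k^2$.
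\end{proof}

\begin{proof}[Proof of Theorems \ref{thm_tri} and \ref{thm_fbm}]
Both theorems assert \eqref{eq_crit} with $\gamma=\min(2\beta,1)$.

Let $\alpha<\gamma$ and choose $\theta\in(\alpha,\gamma)$. As $k/2^n\le1$ and $\theta<2\beta$, we may replace the exponent $2\beta$ in \eqref{eq_mean} with $\theta$. Since $\alpha<\theta<1$, this gives
\[
 \bE\bigg[\sum_{n=0}^\infty2^{\alpha n}V_n\bigg]\le L\sum_{n=0}^\infty2^{(\alpha-\theta)n}\sum_{k=1}^\infty k^{\theta-2}<\infty.
\]
The series on the left thus converges almost surely, and its terms tend to $0$.

For the lower bounds, put $Y_n:=2^{\beta n}X(2^{-n})$, which has law $N(0,\sigma^2)$ by \eqref{eq_scale}. Then, almost surely,
\begin{equation}\label{eq_lower}
 2^nV_n\ge X(1)^2\qquad\text{and}\qquad2^{2\beta n}V_n\ge Y_n^2.
\end{equation}
The first inequality is Cauchy--Schwarz, as the $2^n$ increments sum to $X(1)$. The second keeps only the first term of $V_n$.

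Now let $\alpha>\gamma$, so that $\alpha>1$ or $\alpha>2\beta$. If $\alpha>1$, then $2^{\alpha n}V_n\ge2^{(\alpha-1)n}X(1)^2\to\infty$ almost surely, because $\bP(X(1)=0)=0$. Suppose that $\alpha>2\beta$. The density of $Y_n$ is at most $1/(2\sigma)$, so $\bP(|Y_n|\le n^{-2})\le n^{-2}/\sigma$. By the Borel--Cantelli lemma, almost surely $2^{\alpha n}V_n\ge2^{(\alpha-2\beta)n}n^{-4}$ for all large $n$, and the right-hand side tends to infinity.
\end{proof}

The critical cases follow from the same bounds \eqref{eq_mean} and \eqref{eq_lower}.

\begin{proof}[Proof of Theorem \ref{thm_tri_crit}]
For (a) and (c), we first show that
\begin{equation}\label{eq_unbounded}
 \sup_{n\in I}|Y_n|=\infty\quad\text{almost surely, for each infinite set }I\subset\bN.
\end{equation}
The idea is classical: $(Y_n)$ samples the stationary Lamperti transform of $X$ \cite{lamperti}, and a stationary Gaussian sequence whose correlations tend to zero is mixing \cite{maruyama}. Here is a direct argument. From $1\le(1+x)^K\le1+x^K$ for $x\ge0$, we get $0\le C_{H,K}(u,1)\le u^{2\beta}$. Hence, by \eqref{eq_scale},
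\[
 0\le\bE[Y_nY_{n+l}]=2^{\beta l}C_{H,K}(2^{-l},1)\le2^{-\beta l}\qquad\text{for }n,l\ge0.
\]
Fix $M,d\in\bN$, choose $n_1<\dots<n_d$ in $I$, and let all gaps between these indices tend to infinity. The covariance matrix of the centered Gaussian vector $(Y_{n_1},\dots,Y_{n_d})$ tends to $\sigma^2$ times the identity, so the vector converges in law to $d$ independent copies of $Y_0$. Therefore
\[
 \bP\Big(\sup_{n\in I}|Y_n|\le M\Big)\le\lim\bP\Big(\max_{i\le d}|Y_{n_i}|\le M\Big)=\bP(|Y_0|\le M)^d.
\]
Letting $d\ua\infty$ shows that the left-hand side is $0$ for every $M$, which is \eqref{eq_unbounded}.

(a) Let $\beta<1/2$, and suppose that a subsequence of $2^{2\beta n}V_n$ converges in probability to some $S$, which we even allow to take values in $[0,\infty]$. A further subsequence converges almost surely, so $S=\infty$ almost surely by \eqref{eq_lower} and \eqref{eq_unbounded}. But Fatou's lemma and \eqref{eq_mean} give $\bE[S]\le L\sum_{k\ge1}k^{2\beta-2}<\infty$, a contradiction.

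(b) Let $\beta>1/2$. Then $\sum_{k\le N}k^{2\beta-2}=O(N^{2\beta-1})$, so \eqref{eq_mean} gives $\sup_n2^n\bE[V_n]<\infty$. Since $\bE[V_0]=\sigma^2>0$, the assertion follows from Proposition \ref{prop_Lp}.

(c) Let $\beta=1/2$. The sequence $2^nV_n$ is nondecreasing by \eqref{eq_mono}, and it is almost surely unbounded by \eqref{eq_lower} and \eqref{eq_unbounded}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fbm_crit}]
The proof of Theorem \ref{thm_tri_crit}(b) used only Lemma \ref{lem}, Proposition \ref{prop_Lp} and the inequality $\beta>1/2$. It therefore applies to $B_{H,m}$, for which $\beta=H>1$.
\end{proof}

\end{document}
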